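# A short proof that Borel inspections are manipulable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert issues probabilistic predictions, one period ahead, about an infinite sequence of outcomes from a finite set. Shmaya (2008) proved that if a Borel test passes a true expert with probability at least $1-\epsilon$, then for every $\delta>0$ an ignorant expert can randomize so as to pass it with probability at least $1-\epsilon-\delta$ on every realization. I give a short, self-contained proof that uses neither the determinacy of Blackwell games nor Choquet's capacitability theorem. Beyond basic measure theory and topology, the only result it quotes without proof is the minimax theorem for finite matrices.

KEYWORDS. Forecasting, expert testing, minimax theorem.

JEL CLASSIFICATION. C72, C73.

## 1. Introduction

Outcomes $s_0,s_1,\dots$ from a finite set $S$ are revealed one at a time. Just before $s_n$ is revealed, an expert announces a distribution $p_n$ over $S$. An inspector looks at the two infinite sequences and either passes or fails the expert. She wants to pass an expert who knows the law of the outcomes and to fail one who knows nothing.

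Shmaya (2008, Theorem 1) showed that she cannot do both if her verdict is a Borel function of the two sequences. His proof rests on Martin's (1998) theorem that Blackwell games are determined, which rests in turn on the determinacy of Borel games of perfect information. This paper gives an elementary proof of Shmaya's theorem at full strength.

The plan is to enlarge the rejection set to an open set that a true expert is still unlikely to enter, and then to avoid that open set by solving one finite matrix game in each period. The second step is known. The first is the difficult one, and the known results that supply it are capacitability theorems. I carry it out directly. A density lemma shows that if a set has no small open cover, then a true expert can be steered to a history at which one of its pieces is almost certain, as measured by open covers. Repeating this with ever smaller pieces steers him into the set itself.

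Section 2 states the theorem, and Section 3 compares the proof with earlier ones. Section 4 sets up notation and recalls two classical facts. The proof is in Section 5, and Section 6 concludes.

## 2. Manipulable tests

The model is Shmaya's. Let $\mathbb N=\{0,1,\dots\}$, let $S$ be a nonempty finite set, and let $\Delta(S)$ be the set of distributions over $S$. A *realization* is an element of $S^{\mathbb N}$. A *prediction rule* is a map $f:S^{<\mathbb N}\to\Delta(S)$, and a *test function* is a map $T:\Delta(S)^{\mathbb N}\times S^{\mathbb N}\to\{0,1\}$. The rule $f$ *passes $T$ over* the realization $s$ if $T(p,s)=1$, where $p_n=f(s_0,\dots,s_{n-1})$.

**Definition 1.** $T$ *does not reject the truth with probability* $1-\epsilon$ if
$$\mathbb P(f\text{ passes }T\text{ over }\Theta_0,\Theta_1,\dots)\ge 1-\epsilon \tag{1}$$
whenever $\Theta_0,\Theta_1,\dots$ is an $S$-valued process and $f(s_0,\dots,s_{n-1})$ is the conditional distribution of $\Theta_n$ given $\Theta_0=s_0,\dots,\Theta_{n-1}=s_{n-1}$.

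**Definition 2.** $T$ is *$\epsilon$-manipulable* if some probability measure $\xi$ over prediction rules satisfies
$$\xi(\{f\mid f\text{ passes }T\text{ over }s\})\ge 1-\epsilon\quad\text{for all }s\in S^{\mathbb N}. \tag{2}$$

If the event in (1) or (2) is not measurable, it is required to contain a measurable event of the stated probability.

**Theorem 1** (Shmaya 2008). *If a Borel test function $T$ does not reject the truth with probability $1-\epsilon$, then $T$ is $(\epsilon+\delta)$-manipulable for every $\delta>0$.*

**Remark 1.** Shmaya observes that $\Delta(S)$ may carry either the Euclidean or the discrete topology, and that the latter admits more Borel tests. The proof below covers both cases.

## 3. Related literature

### 3.1 *Minimax arguments*

Sandroni (2003) used a minimax theorem to manipulate finite-horizon tests, and Olszewski and Sandroni (2008) treated tests that reject in finite time. Vovk and Shafer (2005) showed that applying von Neumann's theorem period by period lets a randomizing forecaster hold down the capital of a gambler who bets against him. My proof of Lemma 2 is their argument, with the gambler's capital replaced by a value function.

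From Shmaya (2008) I keep the restriction to rational predictions and the division into two lemmas. Martin's theorem, Kuhn's theorem and the coupling construction are not needed.

### 3.2 *Capacitability*

Maitra, Purves, and Sudderth (1992) proved that a gambler's optimal probability of an analytic set of paths is the infimum of his optimal probabilities of stopping-time events that contain it. Lemma 1 is in substance a countable-state case of their theorem, so its statement is not new. I have not compared my argument with the details of their proof, which handles general Polish state spaces.

The closest work in the forecasting setting is Vovk (2009). He proved, for binary outcomes, that game-theoretic and measure-theoretic upper probabilities agree on analytic sets. Shafer and Vovk (2019, Theorem 9.7) treat finite outcome sets. Together with Vovk and Shafer (2005), these results offer a route to Theorem 1 without determinacy, and it is the simplest earlier route that I know. Vovk's proof has four parts:

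1. the case of compact sets, by backward induction, semicontinuity and a limit of forecasting systems;
2. a game-theoretic version of Lévy's zero-one law (see also Shafer, Vovk, and Takemura 2012);
3. a verification of the capacity axioms;
4. Choquet's theorem.

The Density Lemma below is a weak form of the second part, proved by a single inequality $c\le(1-\eta)c$. The other three parts are replaced by one construction of a strategy in stages. This shortcut is the contribution of the paper. The device of fixing a witness one coordinate at a time is classical, and appears in the proof of Choquet's theorem and in unfolded games (Kechris 1995). Approximating sets of paths by means of stopping times goes back at least to Purves and Sudderth (1976).

## 4. Plays and upper probabilities

*Histories and strategies*

Let $Q$ be the countable dense set of $p\in\Delta(S)$ whose coordinates are positive and rational. Let $H=(Q\times S)^{<\mathbb N}$ be the set of *histories*, with empty history $e$, and let $X=(Q\times S)^{\mathbb N}$ be the set of *plays*, with the product of the discrete topologies. Write $x|_n$ for the first $n$ terms of a play $x$, and $g\succ h$ if the history $g$ strictly extends $h$. The *cylinder* $[h]$ is the set of plays that extend $h$. The open subsets of $X$ are the unions of cylinders.

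A *strategy* is a map $\sigma:H\to Q$. It defines a prediction rule $f_\sigma$ by the recursion
$$f_\sigma(s_0,\dots,s_{n-1})=p_n=\sigma(p_0,s_0,\dots,p_{n-1},s_{n-1}).$$
Let $P_h^\sigma$ be the law of the play that starts with $h$ and continues truthfully: at each history $g$ from $h$ on, the prediction is $\sigma(g)$ and the outcome is drawn from $\sigma(g)$. For $g\succ h$ and Borel $B\subseteq[g]$,
$$P_h^\sigma(B)=P_h^\sigma([g])\,P_g^\sigma(B). \tag{3}$$

*Upper probabilities*

For $h\in H$ and an arbitrary set $A\subseteq X$, put
$$c_h(A)=\inf\Big\{\sup_\sigma P_h^\sigma(U)\ \Big|\ U\text{ is open and }A\cap[h]\subseteq U\Big\}.$$
Then $c_h$ is monotone, it vanishes on sets that miss $[h]$, and $c_h(U)=\sup_\sigma P_h^\sigma(U)$ for open $U$. It is also countably subadditive: cover the $k$th set by an open set that is within $2^{-k}\eta$ of the infimum, take the union, and let $\eta\to0$.

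*Two classical facts*

**Minimax Theorem** (von Neumann 1928). *For a real matrix $M$ indexed by nonempty finite sets $D$ and $S$,*
$$\min_{\lambda\in\Delta(D)}\max_{a\in S}\sum_p\lambda[p]M(p,a)=\max_{q\in\Delta(S)}\min_{p\in D}\sum_a q[a]M(p,a).$$

**Souslin's Lemma** (see Kechris 1995, Theorem 13.7). *Every Borel subset of $X$ is a continuous image of a closed subset of $\mathbb N^{\mathbb N}$.*

*Proof.* This holds for closed sets, since $X$ embeds as a closed subset of $\mathbb N^{\mathbb N}$. Suppose it holds for the sets $\varphi_k(F_k)$, $k\in\mathbb N$. Their union is a continuous image of $\{(k,\alpha)\mid\alpha\in F_k\}$. Their intersection is a continuous image of $\{(\alpha_k)\in\prod_kF_k\mid\varphi_k(\alpha_k)=\varphi_0(\alpha_0)\text{ for all }k\}$. These two sets are closed in $\mathbb N\times\mathbb N^{\mathbb N}$ and $(\mathbb N^{\mathbb N})^{\mathbb N}$ respectively, and both spaces are homeomorphic to $\mathbb N^{\mathbb N}$. Finally, the closed sets generate all Borel sets under countable unions and intersections. □

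## 5. Proof of Theorem 1

Regard a play as a pair $(p,s)$, and let $R=\{x\in X\mid T(x)=0\}$. The inclusion of $X$ in $\Delta(S)^{\mathbb N}\times S^{\mathbb N}$ is continuous for either topology of Remark 1, so $R$ is Borel in $X$. The theorem is immediate from two lemmas.

**Lemma 1.** *If the Borel test function $T$ does not reject the truth with probability $1-\epsilon$, then $c_e(R)\le\epsilon$.*

**Lemma 2.** *Every test function $T$ is $(c_e(R)+\delta)$-manipulable for all $\delta>0$.*

The key to Lemma 1 is the following statement, which assumes no measurability.

**Density Lemma.** *Let $A=\bigcup_{k\in\mathbb N}A_k\subseteq X$, $h\in H$ and $0<\eta<1$. Call a history $g\succ h$ good if $c_g(A_k)\ge1-\eta$ for some $k$. Then there is a strategy $\sigma$ such that the play reaches a good history with $P_h^\sigma$-probability at least $c_h(A)-\eta$.*

*Proof.* Let $G$ be the union of the cylinders of the good histories. Since $G$ is open, it suffices to show that $c_h(A)\le c_h(G)$. By subadditivity, it suffices to fix $k$ and show that $N=A_k\setminus G$ has $c_h(N)=0$.

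For every $g\succ h$ we have $c_g(N)<1-\eta$. Indeed, if $g$ is good then $N$ misses $[g]$, and otherwise $c_g(N)\le c_g(A_k)<1-\eta$. So we can choose open sets $W_g$ with $N\cap[g]\subseteq W_g\subseteq[g]$ and $c_g(W_g)<1-\eta$.

Let $U$ be any open set containing $N\cap[h]$. Let $C$ be the set of minimal histories $g\succ h$ with $[g]\subseteq U$. Their cylinders partition $U\cap[h]$, so the open set $W=\bigcup_{g\in C}W_g$ contains $N\cap[h]$. By (3), every strategy $\sigma$ satisfies
$$P_h^\sigma(W)=\sum_{g\in C}P_h^\sigma([g])\,P_g^\sigma(W_g)\le(1-\eta)P_h^\sigma(U).$$
Taking the supremum over $\sigma$ and then the infimum over $U$ gives $c_h(N)\le(1-\eta)c_h(N)$. Hence $c_h(N)=0$. □

*Proof of Lemma 1.* Under $P_e^\sigma$, the predictions are those of $f_\sigma$, and $f_\sigma$ gives the conditional distributions of the outcomes. So (1) yields
$$P_e^\sigma(R)\le\epsilon\quad\text{for every strategy }\sigma. \tag{4}$$

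By Souslin's Lemma, $R=\varphi(F)$ with $F\subseteq\mathbb N^{\mathbb N}$ closed and $\varphi$ continuous. For $u\in\mathbb N^{<\mathbb N}$ let $R_u=\varphi(\{\alpha\in F\mid\alpha\text{ extends }u\})$. Then $R_\varnothing=R$ and $R_u=\bigcup_kR_{uk}$, where $uk$ is $u$ followed by $k$.

Fix $0<\eta<1$ and put $\eta_j=2^{-j}\eta$. I define a strategy $\sigma$ in stages $j=0,1,\dots$. Stage $j$ begins at a history $h_j$ with a label $u_j\in\mathbb N^j$, starting from $h_0=e$ and $u_0=\varnothing$. During stage $j$, follow the strategy that the Density Lemma provides for $R_{u_j}=\bigcup_kR_{u_jk}$, $h_j$ and $\eta_j$. The stage ends at the first good history, if there is one. Call that history $h_{j+1}$, and put $u_{j+1}=u_jk$ for the least $k$ that makes it good. Thus
$$c_{h_{j+1}}(R_{u_{j+1}})\ge1-\eta_j. \tag{5}$$
The current history determines the current stage, its starting history and its label, so $\sigma$ is well defined.

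Under $P_e^\sigma$, stage $0$ fails to end with probability at most $1-c_e(R)+\eta_0$. Given that stage $j\ge1$ begins at $h_j$, it fails to end with probability at most $\eta_{j-1}+\eta_j$, by (5). So all stages end with probability at least
$$c_e(R)-2\sum_{j\ge0}\eta_j=c_e(R)-4\eta.$$

Let $x$ be a play on which all stages end, and let $\alpha\in\mathbb N^{\mathbb N}$ be the sequence that extends all its labels. By (5), $R_{u_j}$ meets $[h_j]$ for each $j\ge1$. So some $\alpha^j\in F$ extends $u_j$ and has $\varphi(\alpha^j)\in[h_j]$. Both $u_j$ and $h_j$ have length at least $j$, so $\alpha^j\to\alpha$ and $\varphi(\alpha^j)\to x$. Hence $\alpha\in F$ and $x=\varphi(\alpha)\in R$.

By (4), it follows that $c_e(R)-4\eta\le\epsilon$. Now let $\eta\to0$. □

*Proof of Lemma 2.* Choose an open $U\supseteq R$ with $c_e(U)\le c_e(R)+\delta/2$, and put $V(h)=c_h(U)\in[0,1]$. At $h$ one may predict any $p\in Q$ and then, after each outcome $a$, follow a strategy that is nearly optimal from $(h,p,a)$. Therefore
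$$\sum_{a\in S}p[a]\,V(h,p,a)\le V(h)\quad\text{for all }h\in H,\ p\in Q. \tag{6}$$

Let $h$ have length $n$, and put $\delta_n=2^{-n-2}\delta$. Choose a finite $D\subseteq Q$ such that each $q\in\Delta(S)$ is within $\ell^1$-distance $\delta_n$ of some $p\in D$. For such a pair, (6) gives $\sum_aq[a]V(h,p,a)\le V(h)+\delta_n$. By the Minimax Theorem, there is $\lambda_h\in\Delta(D)$ with
$$\sum_p\lambda_h[p]\,V(h,p,a)\le V(h)+\delta_n\quad\text{for all }a\in S. \tag{7}$$

Draw $\sigma(h)$ from $\lambda_h$, independently over the countably many histories $h$, and let $\xi$ be the law of $f_\sigma$. Fix a realization $s$, and let $x=(p,s)$ be the random play that $\sigma$ produces along it. The event $\{x|_n=h\}$ depends only on the values of $\sigma$ at histories shorter than $h$. Given this event, $p_n$ therefore has law $\lambda_h$, and (7) yields
$$\mathbb E\,V(x|_{n+1})\le\mathbb E\,V(x|_n)+\delta_n.$$
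If $x\in U$, then $[x|_n]\subseteq U$, and so $V(x|_n)=1$, for all large $n$. By Fatou's lemma,
$$\mathbb P(x\in U)\le\liminf_n\mathbb E\,V(x|_n)\le V(e)+\sum_n\delta_n\le c_e(R)+\delta.$$
The $Q$-valued rules whose play along $s$ lies outside $U$ thus form a Borel set of $\xi$-measure at least $1-c_e(R)-\delta$. Since $R\subseteq U$, each of them passes $T$ over $s$. □

**Remark 2.** The Borel assumption was used only to write $R=\varphi(F)$, since (4) was applied only to the Borel event that all stages end. Such a representation also exists when $\{T=0\}$ is analytic in the Euclidean product space, because continuous preimages of analytic sets are analytic (Kechris 1995, Section 14). So Theorem 1 holds for those tests as well. Some assumption of this kind is needed: under the axiom of choice, Shmaya (2008, Theorem 2) constructs a universally measurable test for which the conclusion fails.

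## 6. Conclusions

With finitely many outcomes, the rejection set of a Borel test of one-period predictions, restricted to positive rational predictions, lies inside an open set that true experts enter with almost no greater maximal probability. An inspector who rejects on that open set decides in finite time, and finite matrix games suffice to defeat her. Given the open set, the manipulation is described explicitly by (7). The proof does not give a procedure for finding the open set.
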